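\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\SR}{\mathrm{SR}}

\begin{document}

\title{Gaussian Sparse Recovery Is Inherently Sequential, Assuming Hardness of Sparse PCA and of Parallelizing Small-Space Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
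Multiple orthogonal least squares (MOLS) selects several indices at once in order to save iterations, yet its guarantee for $K$-sparse signals still allows $K$ of them. We ask whether any efficient decoder can avoid a long chain of dependent steps. Our lower bounds assume that sparse principal component analysis (PCA), with a positive and a critical negative spike, is hard well below its conjectured sample threshold. We show that running any program with $S$ bits of memory for fewer than $T$ steps reduces to recovering a $K$-sparse signal with $T$ widely separated magnitudes from i.i.d.\ Gaussian measurements of finite precision. The dimension $n$ satisfies $\ln n=O(\sqrt{S\ln ST}+\ln ST)$, and the number of measurements may exceed $K\ln n$ by an unbounded factor. MOLS solves these instances in $T$ iterations. A polynomial-size decoder of depth $\Delta$, even one that preprocesses the matrix, would evaluate the program in depth $\Delta+O(\ln n)$ and size $n^{O(1)}$. Polylogarithmic depth is therefore impossible, unless all polynomial-length programs have circuits of size $2^{O(\sqrt{S\ln S})}$ whose depth is a fixed power of $S$. Under the sparse PCA assumption alone, we also show that the number of measurements MOLS needs for $\pm1$ signals is within a factor $1+\epsilon$ of optimal among polynomial-size decoders, when $K$ is a sufficiently small power of $n$.
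\end{abstract}

\section{Introduction}

In sparse recovery, a $K$-sparse vector $\bx\in\mathbb{R}^n$ is to be found from
\begin{equation}
\by=\bPhi\bx,\qquad \bPhi\in\mathbb{R}^{m\times n}.
\end{equation}
A Gaussian matrix with a large multiple of $K\ln n$ rows has the restricted isometry property (RIP) after normalization, and then both convex and greedy methods succeed in polynomial time~\cite{FR}. Among the greedy methods, orthogonal least squares (OLS) adds one index per iteration. Wang and Li~\cite{WL} proposed multiple OLS (MOLS), which adds $L$ indices and often terminates much sooner. It is recalled in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{The iterations of MOLS}\label{tab}
\begin{tabular}{ll}
\hline
\textbf{Initialize} & $\mathcal{T}^0=\emptyset$ and $\mathbf{r}^0=\by$.\\
\textbf{Identify} & the $L$ indices $j\notin\mathcal{T}^{t-1}$ with the largest $|\langle\phi_j,\mathbf{r}^{t-1}\rangle|/\|\mathbf{P}^\bot_{\mathcal{T}^{t-1}}\phi_j\|$.\\
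\textbf{Enlarge} & $\mathcal{T}^{t-1}$ by these indices to obtain $\mathcal{T}^t$.\\
\textbf{Update} & $\mathbf{r}^t=\mathbf{P}^\bot_{\mathcal{T}^t}\by$ and repeat.\\
\hline
\end{tabular}
\end{table}

The saving does not appear in the guarantees for general signals. The bound in~\cite{WL} is $K$ iterations for every $L$. For generalized orthogonal matching pursuit it is $\max\{K,\lfloor 8K/L\rfloor\}$~\cite{WKLS}. Methods that also prune indices have bounds that are either linear in $K$ or logarithmic in the dynamic range~\cite{NT,DM}. A single iteration of any of these methods consists of linear algebra and sorting, so it takes polylogarithmic parallel time. The question behind multiple selection is thus whether the entire recovery can be carried out in a few parallel steps, by some rule or other.

To our knowledge, existing lower bounds do not answer this question. Linear programming and the superincreasing knapsack problem are P-complete~\cite{GHR,KR}, but those reductions do not produce RIP matrices, let alone random ones. Lower bounds on the convergence rate of unrolled thresholding networks~\cite{ALISTA} concern one architecture.

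A companion question is whether $K\ln n$ measurements are needed. For binary signals, far fewer suffice information-theoretically when the noise is small. Evidence that efficient methods cannot exploit this comes from the overlap gap property~\cite{GZ} and from low-degree polynomials~\cite{FP}. The reductions we know of treat correlated designs~\cite{KKMR,BDT,GVV}, or i.i.d.\ designs in a regime where the signal is not identifiable~\cite{GVV}.

This paper makes two contributions. Both rest on a hardness assumption for sparse PCA (Hypothesis~\ref{h1}) and apply to arbitrary polynomial-size Boolean circuits that receive rounded data.
\begin{enumerate}[i)]
\item We show that recovering a signal with $T$ widely separated magnitudes from an i.i.d.\ Gaussian matrix is as sequential as any $T$-step computation whose memory is of order $\ln^2 n/\ln(T\ln n)$ (Theorem~\ref{t1}). MOLS needs $T$ iterations on these instances. If small-space computation cannot be parallelized with subexponentially many processors (Hypothesis~\ref{h2}), then no decoder has polylogarithmic depth.
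\item For $\pm1$ signals with $K$ a sufficiently small power of $n$, we show that $(2-\epsilon)(1+1/snr)K\ln n$ measurements do not allow even a correlated estimate (Theorem~\ref{t2}). With $2+\epsilon$ in place of $2-\epsilon$, one iteration of MOLS finds the support.
\end{enumerate}

The proof of Theorem~\ref{t1} borrows the logic of Yao's garbled circuits~\cite{Yao}: an encoding of a computation is made indistinguishable from an object that does not depend on it. Bitansky et al.~\cite{BGJ} used this logic to derive time-lock puzzles from worst-case sequentiality. We also use computation on bivariate Reed--Solomon codewords, as in Spielman~\cite{Spi}, and DeVore's incoherent vectors~\cite{DeV}. Negative spikes have been used before to hide violations of the RIP~\cite{DKWB}. The new element is an encoding that is indistinguishable from an ordinary instance of Gaussian compressed sensing.

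Section~\ref{s2} states the model and the hypotheses. Section~\ref{s3} explains how to hide linear structure in a Gaussian matrix. Sections~\ref{s4} and~\ref{s5} treat depth and measurements, respectively, and Section~\ref{s6} concludes.

\section{Preliminaries}\label{s2}

\subsection{Notations}

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. The columns of $\bPhi$ are $\phi_j$, and $\mathbf{P}^\bot_{\mathcal{T}}$ projects onto the orthogonal complement of those indexed by $\mathcal{T}$. A \emph{Gaussian matrix} has i.i.d.\ $\cN(0,1)$ entries. \emph{Rounding to $p$ bits} means passing to the nearest multiple of $2^{-p}$ in $[-2^p,2^p]$.

Circuits are Boolean, have fan-in two, and may be nonuniform. Two sequences of distributions are \emph{indistinguishable} if the acceptance probabilities of every polynomial-size circuit family under them differ by $o(1)$. For a given size bound, this $o(1)$ is uniform over circuits, since one may take the worst circuit at each length.

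\subsection{Definitions and Lemmas}

\begin{definition}
Let $T$ divide $K$. In the problem $\SR(n,m,K,T)$, the vector $\bx$ is a uniformly random arrangement of $n-K$ zeros and $K/T$ copies of each of $1,n^{-1},\dots,n^{-(T-1)}$. The matrix $\bPhi$ is an independent $m\times n$ Gaussian matrix. A \emph{decoder} is a circuit that receives $\bPhi$ and $\by=\bPhi\bx$, rounded to $\lceil T\log_2n\rceil$ bits, and must output the support of $\bx$. Its \emph{online depth} is the length of the longest path from a bit of $\by$ to an output.
\end{definition}

Online depth ignores work that depends on $\bPhi$ alone, such as preconditioning or training a network for the given matrix. That work counts only toward the size.

\begin{hypothesis}[Sparse PCA with spikes of both signs]\label{h1}
There is an integer $C\ge4$ with the following property as $k\to\infty$. Put $d=k^C$ and $h=\lfloor k^{1/C}\rfloor$. Let $\bz\in\mathbb{R}^d$ equal $k^{-1/2}$ on a uniformly random $k$-set and zero elsewhere. Given $\bz$, let $\bX_0,\bX_1\in\mathbb{R}^{kh\times d}$ have independent rows with respective laws
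\[
\cN(\mathbf{0},\bI-\bz\bz')\qquad\text{and}\qquad\cN(\mathbf{0},\bI+(h-1)\bz\bz').
\]
After rounding to $h$ bits, $(\bX_0,\bX_1)$ is indistinguishable from two independent Gaussian matrices.
\end{hypothesis}

We fix such a $C$, and implicit constants may depend on it. Efficient detection of a $k$-sparse spike of strength $\theta$ in high dimension is widely conjectured to need about $k^2/\theta^2$ samples. See~\cite{BR} for positive spikes and~\cite{DKWB,KKMR,BDT} for negative ones. Hypothesis~\ref{h1} asks for hardness only slightly above $k$ samples, but it combines the two signs and takes the negative spike to be critical. We do not know that it follows from the planted clique conjecture. Appendix~\ref{aE} verifies it for low-degree polynomials. The bound on precision is deliberate, since lattice reduction solves related noiseless problems when the precision is large compared with the dimension~\cite{ZSWB}.

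A \emph{program} with $S$ one-bit registers is a list of instructions $R_i\leftarrow f(R_j,R_l)$, where $f$ is a Boolean function. It maps the initial contents of the registers to the final ones. The next hypothesis is used only in Corollary~\ref{c1}.

\begin{hypothesis}[Sequential programs exist]\label{h2}
There is $\gamma>1/2$ such that, for every $c$, some family of programs with $S$ registers and length polynomial in $S$ is not computed by circuits of size $2^{S^\gamma}$ and depth $S^c$ for all large $S$.
\end{hypothesis}

This is a worst-case statement. It holds if iterating some $S$-bit hash function resists parallelization by $2^{S^\gamma}$ processors. That is a subexponential form of the assumption on iterated functions used for verifiable delay functions~\cite{BBBF}.

The following lemma is a simple form of the undetectability of sparse normal mixtures~\cite{DJ}. It is proved in Appendix~\ref{aA}.

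\begin{lemma}\label{l1}
Let $N\ge4d$. Take at least $N/2$ independent $\cN(\mathbf{0},\bI_m)$ vectors, and add a fixed vector of norm at most $s$ to a uniformly random set of $r\le d$ of them. The joint law changes in total variation by at most
\[
\eta(N,s):=d^{-1}+d^{3/2}N^{-1/2}\exp\big(s^2/4+s\sqrt{\ln d}\big).
\]
\end{lemma}

\section{Observation}\label{s3}

The natural encoding of a gate uses one column $\mathbf{a}_i+\mathbf{b}_j$ for each input pair $(i,j)\in\{0,1\}^2$. These four columns are linearly dependent, so the RIP fails and a decoder may refuse the instance. Our observation is that dependencies can be concealed by splitting each vector into a sum of $k$ secret columns.

\begin{definition}
Let $\bGam\in\mathbb{R}^{J\times J}$ be positive semidefinite and let $\bmu_1,\dots,\bmu_J\in\mathbb{R}^m$. Draw jointly Gaussian \emph{labels} $\bl_v$ with means $\bmu_v$ and $\mathrm{Cov}(\bl_v,\bl_w)=\Gamma_{vw}\bI_m$. Independently for each $v$, draw a uniform $k$-subset of $\{1,\dots,N\}$, called the \emph{key}, and an $m\times N$ Gaussian matrix $\mathbf{G}_v$. Let $\bz_v$ be $k^{-1/2}$ times the indicator of the key, and form the \emph{block}
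\begin{equation}\label{block}
\bPhi_v=\bl_v\bz_v'+\mathbf{G}_v(\bI-\bz_v\bz_v').
\end{equation}
We write $\mathcal{P}(\bmu,\bGam)$ for the law of $(\bPhi_1,\dots,\bPhi_J)$.
\end{definition}

The key columns of block $v$ sum to $\sqrt k\,\bl_v$. Under $\mathcal{P}(\mathbf{0},\bI)$, the blocks form a Gaussian matrix that is independent of the keys.

\begin{proposition}\label{p1}
Assume Hypothesis~\ref{h1}. Suppose that, as $k\to\infty$,
\[
Jm\le kh,\quad \|\bGam\|\le h,\quad \max_v\|\bmu_v\|\le s\sqrt k,\quad 4d\le N\le k^{O(1)},\quad J\eta(N,s)\to0 .
\]
Then $\mathcal{P}(\bmu,\bGam)$ and $\mathcal{P}(\mathbf{0},\bI)$ are indistinguishable after rounding to $p\le h/2$ bits, uniformly over such $\bmu$ and $\bGam$.
\end{proposition}

The proof is in Appendix~\ref{aB}. The matrix $\bGam$ may be singular, so the labels may satisfy many exact linear relations.

The bound on the means is the main constraint. A successful decoder learns the labels that make up the signal. Conditioning on them gives the other labels nonzero means, and these must stay small. The four-column gate fails this test, because its columns have constant correlations. In the next section we encode the computation so that all such correlations are small.

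\section{Depth of Sparse Recovery}\label{s4}

\subsection{Main Results}

\begin{theorem}\label{t1}
Assume Hypothesis~\ref{h1}. To all integers $S,T\ge2$ one can assign integers $n$ and $K\le\sqrt n$, with $T$ dividing $K$ and
\begin{equation}\label{logn}
\ln n=O\big(\sqrt{S\ln(ST)}+\ln(ST)\big),
\end{equation}
such that the following hold as $ST\to\infty$.
\begin{enumerate}[i)]
\item If $C_0K\ln n\le m\le STK$, where $C_0$ is an absolute constant, then MOLS with $L=K/T$ solves $\SR(n,m,K,T)$ in $T$ iterations with probability $1-o(1)$.
\item Fix $c$ and let $ST$ be sufficiently large. Suppose that, for some $m\le STK$, a decoder of size $n^c$ and online depth $\Delta$ solves $\SR(n,m,K,T)$ with probability at least $1/2$. Then every program with $S$ registers and fewer than $T$ instructions is computed, on all inputs, by a circuit of size $n^{c+O(1)}$ and depth $\Delta+O(\ln n)$.
\end{enumerate}
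\end{theorem}

By~\eqref{logn}, $ST/\ln n\to\infty$. At $m=STK$, the isometry constant of $\bPhi/\sqrt m$ of order any fixed multiple of $K$ therefore tends to zero in probability. The decoder in ii) needs to work only for a random matrix, a random support and known magnitudes.

If some such program needs depth $T^{1-o(1)}$ at the stated size, and $T$ grows faster than every power of $\ln n$, then every decoder of size $n^c$ needs depth $T^{1-o(1)}$ as well. The $T$ iterations of MOLS are then optimal up to a factor $T^{o(1)}$. The restriction $L\le m/K$ of~\cite{WL} is not needed here, because only $K$ indices are selected in total.

\begin{corollary}\label{c1}
Assume Hypotheses~\ref{h1} and~\ref{h2}, and fix $a,c\ge1$. No family of decoders of size $n^c$ and online depth $\ln^cn$ solves $\SR(n,\lceil K\ln^an\rceil,K,T)$ with probability at least $1/2$ for all large $n$, all $K\le\sqrt n$ and all divisors $T$ of $K$.
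\end{corollary}

\begin{IEEEproof}
Take the programs of Hypothesis~\ref{h2} for depth $S^{c+1}$. Choose $T\ge S^a$ polynomial in $S$ and larger than their length. For large $S$ we have $\ln n=O(\sqrt{S\ln S})\le S$, so $\lceil K\ln^an\rceil\le STK$. Theorem~\ref{t1} would give circuits of size $n^{O(1)}\le2^{S^\gamma}$ and depth at most $S^{c+1}$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t1}}

Let $q$ be the least prime that is at least $(ST)^3$. Let $D\ge3$ be the least integer with $D^2\lfloor\log_2q\rfloor\ge S$, so that $D^2\le9S$. Set
\begin{equation}\label{par}
h=q^{4D+3},\quad k=h^C,\quad d=k^C,\quad N=d^5,\quad J=Tq^{4D+1},\quad n=JN,\quad K=Tqk.
\end{equation}
Then $K\le\sqrt n$, $n$ is polynomial in $k$, and $\ln n=O(D\ln q)$, which gives~\eqref{logn}. Part i) is proved in Appendix~\ref{aD}.

For ii), we may take $m=STK$, since a decoder can ignore rows. We may also pad the program to exactly $T-1$ instructions. We encode the program, turn the encoding into measurements, compare these with Gaussian measurements, and finally build the circuit.

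\subsubsection{Encoding of the program}
Let $\mathcal{U}$ be the set of quadruples of univariate polynomials over $\Fq$ of degree less than $D$. Thus $|\mathcal{U}|=q^{4D}$. For $u\in\mathcal{U}$ and $a\in\Fq$, let $u(a)\in\Fq^4$ be the quadruple of values at $a$. Two distinct elements of $\mathcal{U}$ agree at no more than $D-1$ points. A \emph{cell} is a pair $(t,b)$ with $1\le t\le T$ and $b\in\Fq$.

\begin{proposition}\label{p2}
There are maps $\psi_{t,a,b}:\mathcal{U}\to\Fq^4$, depending only on the program, with the following property. Each input $\xi\in\{0,1\}^S$ determines contents $u_{t,b}\in\mathcal{U}$ of the cells such that
\begin{equation}\label{step}
u_{t+1,b}(a)=\psi_{t,a,b}(u_{t,a})\qquad(t<T,\ a,b\in\Fq).
\end{equation}
Circuits of size $n^{O(1)}$ and depth $O(\ln n)$ compute $(u_{1,b})_b$ from $\xi$, and the output of the program from $(u_{T,b})_b$.
\end{proposition}

\begin{IEEEproof}
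See Appendix~\ref{aC}.
\end{IEEEproof}

\subsubsection{Construction of the measurements}
Draw independent vectors $\mathbf{g}_{t,b,a,\sigma}\sim\cN(\mathbf{0},\bI_m)$ for all cells $(t,b)$, all $a\in\Fq$ and all $\sigma\in\Fq^4$. For $u\in\mathcal{U}$ define
\[
\mathbf{f}_{t,b,u}=\frac1{\sqrt q}\sum_{a}\mathbf{g}_{t,b,a,u(a)},\qquad
\mathbf{o}_{t,a,u}=\frac1{\sqrt q}\sum_{b}\mathbf{g}_{t+1,b,a,\psi_{t,a,b}(u)}\quad(t<T),
\]
and $\mathbf{o}_{T,a,u}=\mathbf{0}$. Give each of the $J$ triples $v=(t,b,u)$ the label
\[
\bl_v=\mathbf{f}_v-n^{-1}\mathbf{o}_v .
\]
Form the blocks~\eqref{block}, and permute all $n$ columns uniformly at random to obtain $\bPhi$. This matrix does not depend on $\xi$.

Fix $\xi$, and call the $Tq$ triples $(t,b,u_{t,b})$ \emph{active}. Let $\bx$ equal $n^{-(t-1)}$ on the key of each active triple $(t,b,u_{t,b})$, and zero elsewhere. It has $qk=K/T$ entries of each magnitude. By~\eqref{step},
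\[
\sum_a\mathbf{o}_{t,a,u_{t,a}}=\frac1{\sqrt q}\sum_{a,b}\mathbf{g}_{t+1,b,a,u_{t+1,b}(a)}=\sum_b\mathbf{f}_{t+1,b,u_{t+1,b}}\qquad(t<T).
\]
The measurements therefore telescope:
\begin{equation}\label{tel}
\by=\bPhi\bx=\sqrt k\sum_{t=1}^Tn^{-(t-1)}\sum_b\bl_{t,b,u_{t,b}}=\sqrt k\sum_b\mathbf{f}_{1,b,u_{1,b}}.
\end{equation}
Hence $\by$ can be computed from the first layer alone, while the support of $\bx$ records the whole run of the program.

\subsubsection{Comparison with Gaussian measurements}
We claim that the decoder finds the support of this $\bx$ with probability at least $1/2-o(1)$, uniformly in the program and in $\xi$.

The labels are centered and jointly Gaussian, with covariance of the form $\bGam\otimes\bI_m$. Each $\mathbf{f}_v$ is standard Gaussian. Those belonging to different cells are independent, and two distinct ones in the same cell have correlation between $0$ and $(D-1)/q$. Each $\mathbf{o}_v$ is standard Gaussian or zero. Every entry of $\bGam$ is thus within $3/n$ of the corresponding covariance of the $\mathbf{f}_v$.

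Let $A$ be the set of active triples. It contains exactly one triple from each cell. Consequently,
\begin{equation}\label{cov}
\|\bGam_{AA}-\bI\|_F\le\frac{3Tq}n,\qquad
\|\bGam_{Av}\|\le\frac{D-1}q+\frac{3\sqrt{Tq}}n\le\frac Dq\quad(v\notin A).
\end{equation}

Condition on the active labels, keys and blocks, and on the permutation. This fixes $\bx$ and $\by$. Let $\mathbf{L}_A$ be the $m\times Tq$ matrix of active labels. The inactive blocks have conditional law $\mathcal{P}(\bmu,\widetilde\bGam)$, where $\widetilde\bGam$ is the Schur complement of $\bGam_{AA}$ in $\bGam$ and
\[
\bmu_v=\mathbf{L}_A\bGam_{AA}^{-1}\bGam_{Av}.
\]
Since $Tq=o(m)$, we have $\|\mathbf{L}_A\|\le2\sqrt m$ with probability $1-o(1)$. On that event,~\eqref{cov} gives
\begin{equation}
\frac{\|\bmu_v\|^2}{k}\le\frac{16D^2m}{q^2k}=\frac{16D^2ST^2}{q}\le\frac{144}{ST}\le1 .
\end{equation}
The other conditions of Proposition~\ref{p1} hold with $s=1$, because
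\[
Jm=ST^3q^{4D+2}k\le kh,\qquad \|\widetilde\bGam\|\le\mathrm{tr}\,\bGam\le2J\le h,\qquad J\eta(d^5,1)\le hd^{-1+o(1)}\to0,
\]
and $\lceil T\log_2n\rceil\le h/2$.

Under the conditioning, whether the decoder returns the correct support is a polynomial-size test on the rounded inactive blocks. By Proposition~\ref{p1}, replacing these blocks with fresh Gaussian matrices changes the success probability by $o(1)$.

Next replace the active labels by independent standard Gaussian vectors, keeping the definition $\by=\bPhi\bx$. The relative entropy of $\cN(\mathbf{0},\mathbf{\Sigma})$ with respect to $\cN(\mathbf{0},\bI)$ is at most $\|\mathbf{\Sigma}-\bI\|_F^2$ when $\|\mathbf{\Sigma}-\bI\|\le1/2$. By~\eqref{cov} and Pinsker's inequality, this replacement costs at most $3Tq\sqrt m/n=o(1)$ in total variation.

After the two replacements, $\bPhi$ is a Gaussian matrix independent of the keys and the permutation, and $\bx$ is a uniformly random arrangement of its entries. This is exactly $\SR(n,m,K,T)$, and the claim follows.

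\subsubsection{The parallel circuit}
Hard-wire the rounded $\bPhi$ and sufficiently accurate values of the vectors $\sqrt k\,\mathbf{f}_{1,b,u}$. Gates of the decoder that do not depend on $\by$ become constants. On input $\xi$, compute $(u_{1,b})_b$ and evaluate~\eqref{tel} by table look-up and iterated addition. This takes depth $O(\ln n)$. Each entry of $\by$ has law $\cN(0,kq)$, so $O(\ln n)$ guard bits produce the correctly rounded $\by$ with probability $1-o(1)$.

Run the decoder. For each cell, take as its proposed content the first $u$ whose block contains a reported index, and reject if there is none. Check the first layer and all equations~\eqref{step} in parallel, by table look-up. An element of $\mathcal{U}$ is determined by its $q\ge D$ values. By induction on $t$, the checks therefore pass only when all proposed contents are correct. If they pass, read off the output using Proposition~\ref{p2}.

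This random circuit never gives a wrong answer, and for each $\xi$ it answers with probability at least $1/3$. Among $2S$ independent copies, all fail on a given input with probability at most $(4/9)^S<2^{-S}$. Some choice of the copies therefore works for all $2^S$ inputs. The resulting circuit has size $n^{c+O(1)}$ and depth $\Delta+O(\ln n)$, which proves ii). \hfill$\blacksquare$

\section{Number of Measurements under Noise}\label{s5}

\subsection{Main Results}

We now let $\bx$ be uniform among the $K$-sparse vectors with nonzero entries $\pm1$. These are the 2-PAM signals of~\cite{WL}. The measurements are
\[
\by=\bPhi\bx+\mathbf{v},\qquad \mathbf{v}\sim\cN(\mathbf{0},\nu K\bI_m),
\]
where $\bPhi$ is a Gaussian matrix and $\bx,\bPhi,\mathbf{v}$ are independent. The signal-to-noise ratio is $1/\nu$, and $\nu=0$ is allowed.

\begin{theorem}\label{t2}
Assume Hypothesis~\ref{h1}. For each $\epsilon\in(0,1)$ there is $a_0$ with the following property. Fix $\nu\ge0$ and an integer $a\ge a_0$, and let $n=K^a$ with $K\to\infty$. Let the data be rounded to $p$ bits, where $\log_2n\le p\le K^{1/C}/4$.
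\begin{enumerate}[i)]
\item If $(2+\epsilon)(1+\nu)K\ln n\le m\le n$, the first iteration of MOLS with $L=K$ selects the support with probability $1-o(1)$.
\item If $m\le(2-\epsilon)(1+\nu)K\ln n$, every nonzero estimate $\hat\bx$ computed by a polynomial-size circuit satisfies $\langle\hat\bx,\bx\rangle/(\|\hat\bx\|\|\bx\|)\to0$ in probability.
\end{enumerate}
\end{theorem}

Part i) needs no hypothesis. It is essentially the analysis of correlation thresholding by Fletcher, Rangan and Goyal~\cite{FRG}, and is included to show that the constant in ii) is sharp.

\subsection{Proof of Theorem~\ref{t2}}

In probability, $\|\by\|^2=(1+o(1))(1+\nu)Km$ whenever $m\to\infty$.

\subsubsection{Success of MOLS}
Given $\bx$ and $\by$, the variable $Z_j=\langle\phi_j,\by\rangle/\|\by\|$ is Gaussian with mean $x_j\|\by\|/((1+\nu)K)$ and variance at most one. By a union bound, with probability $1-o(1)$,
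\[
\max_{x_j=0}|Z_j|\le(1+o(1))\sqrt{2\ln n},\qquad
\min_{x_j\ne0}|Z_j|\ge\big(\sqrt{2+\epsilon}-\sqrt{2/a}-o(1)\big)\sqrt{\ln n}.
\]
All column norms are $(1+o(1))\sqrt m$ with high probability, and rounding changes each $Z_j$ by $o(1)$. This proves i) for large $a_0$.

\subsubsection{Failure of polynomial-size decoders}
Consider the model with $\bar m=\lfloor(2-\epsilon/2)(1+\nu)K\ln n\rfloor$ rows, so that $\bar m\ge m+K$ for large $K$. Suppose first that all signs are positive, and put $k=K$. Given $\by$, the matrix $\bPhi$ has law $\mathcal{P}(\bmu,\Gamma)$, with one block of $N=n$ columns and
\[
\bmu=\frac{\by}{(1+\nu)\sqrt K},\qquad\Gamma=\frac\nu{1+\nu}.
\]
With probability $1-o(1)$ we have $\|\bmu\|^2/K\le s^2:=(2-\epsilon/4)\ln n$. Since $d=n^{C/a}$,
\[
\eta(n,s)\le d^{-1}+n^{-\epsilon/16+3C/(2a)+\sqrt{2C/a}},
\]
which tends to zero if $a_0$ is large. Also $\bar m\le kh$. By Proposition~\ref{p1}, $(\bPhi,\by)$ is indistinguishable from an independent pair with the same marginals. Multiplying the columns by random signs gives the same conclusion for 2-PAM signals.

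Now compute $\hat\bx$ from the first $m$ rows, and let $(\bPhi_2,\by_2)$ consist of $K$ further rows. Consider the statistic
\[
\frac{\langle\bPhi_2\hat\bx,\by_2\rangle}{K^{3/2}\|\hat\bx\|}.
\]
Given $\bx$ and $\hat\bx$, its variance is $O(1/K)$ in both models. Its mean is $\langle\hat\bx,\bx\rangle/(\|\hat\bx\|\|\bx\|)$ in the true model and zero in the independent one. Rounding changes it by $o(1)$ in probability. If ii) failed, comparing its absolute value with a small constant would distinguish the two models. \hfill$\blacksquare$

\section{Conclusion}\label{s6}

Under Hypothesis~\ref{h1}, a decoder for Gaussian measurements of a signal with $T$ widely separated magnitudes can be made to run any small-space program of fewer than $T$ steps. With Hypothesis~\ref{h2}, no selection rule, preconditioner or trained network of polynomial size reduces such recovery to polylogarithmic depth. Hypothesis~\ref{h1} also implies that MOLS uses an essentially optimal number of measurements for very sparse 2-PAM signals.

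The depth bound has three limitations. It uses a large dynamic range, as it must, since linearly convergent methods handle a polynomial range in $O(\ln n)$ iterations~\cite{NT}. In~\eqref{par}, both $T$ and $m/K$ are at most small powers of $K$, so we obtain neither a bound linear in $K$ nor a bound for $m\ge K^2$. Finally, the simulated memory is $O(\ln^2n)$ bits. Whether Hypothesis~\ref{h2} can be replaced by the assumption that P has no polynomial-size circuits of polylogarithmic depth remains open.

\appendices

\section{Proof of Lemma~\ref{l1}}\label{aA}

First shift one uniformly chosen vector out of $B$ by $\mathbf{w}$, where $\|\mathbf{w}\|\le s$. The likelihood ratio is the average of $B$ independent copies of $\lambda=\exp(\langle\mathbf{w},\phi\rangle-\|\mathbf{w}\|^2/2)$. Put $\Lambda=\exp(s^2/2+2s\sqrt{\ln d})$. The Gaussian tail bound under the shifted law gives $\mathbb{E}[\lambda1_{\lambda>\Lambda}]\le d^{-2}$. Moreover $\mathrm{Var}(\lambda1_{\lambda\le\Lambda})\le\Lambda$. The total variation distance is therefore at most $d^{-2}+\frac12\sqrt{\Lambda/B}$.

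A uniform $r$-set can be generated by choosing $r$ random disjoint groups of size $B=\lfloor N/(2d)\rfloor\ge N/(4d)$ and then one element from each group. Summing the bound over the groups proves the lemma. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{p1}}\label{aB}

We transform a sample of Hypothesis~\ref{h1}, first in exact arithmetic. Keep $Jm$ rows of each of $\bX_0$ and $\bX_1$. Put $\mathbf{R}=(\bGam\otimes\bI_m)/h$, so that $\mathbf{0}\preceq\mathbf{R}\preceq\bI$, and set
\[
\bX=\mathbf{R}^{1/2}\bX_1+(\bI-\mathbf{R})^{1/2}\bX_0 .
\]
Split $\bX$ into $J$ matrices of size $m\times d$. In the $v$th matrix, add $\bmu_v/\sqrt k$ to every column, append $N-d$ fresh Gaussian columns, and apply an independent uniform permutation to the columns.

If $\bX_0$ and $\bX_1$ are independent Gaussian matrices, then $\bX$ is a Gaussian matrix. By Lemma~\ref{l1}, the output is within $J\eta(N,s)$ of $\mathcal{P}(\mathbf{0},\bI)$ in total variation.

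In the spiked case, condition on $\bz$. Then $\bX\bz\sim\cN(\mathbf{0},\bGam\otimes\bI_m)$. Independently of this vector, $\bX(\bI-\bz\bz')$ has the law of $\mathbf{G}(\bI-\bz\bz')$ for a Gaussian matrix $\mathbf{G}$. The shift adds $\bmu_v$ to the $v$th label, and the permutations send the support of $\bz$ to independent uniform keys. The keys and key columns thus have exactly the joint law prescribed by~\eqref{block}. Given these, the other $N-k$ columns of each block are independent Gaussian vectors, of which a uniform set of $d-k$ has been shifted. By Lemma~\ref{l1}, the output is within $J\eta(N,s)$ of $\mathcal{P}(\bmu,\bGam)$.

It remains to account for rounding. Once the appended columns and the permutations are fixed, the transformation is affine, with linear coefficients bounded by one. From inputs rounded to $h$ bits, a polynomial-size circuit with hard-wired constants computes every entry to within $2^{-2h/3}$, except on an event of probability $o(1)$.

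Given all positions, each exact entry is Gaussian with variance at least $1/2$. It lies within $2^{-2h/3}$ of a $p$-bit rounding boundary with probability $O(2^{-h/6})$. There are polynomially many entries, so all are rounded correctly with probability $1-o(1)$. A circuit distinguishing the two outputs would therefore contradict Hypothesis~\ref{h1}, after the auxiliary randomness is fixed by averaging. Uniformity follows by taking the worst $\bmu$ and $\bGam$ for each $k$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{p2}}\label{aC}

Fix $\mathcal{H}\subset\Fq$ of size $D$, with Lagrange basis polynomials $\lambda_e$, $e\in\mathcal{H}$. Pack the registers into an array indexed by $\mathcal{H}^2$, with $\lfloor\log_2q\rfloor$ bits per entry. We transpose the array after every instruction, so the location of each register at each time is independent of the input. Let $P_t(X,Y)$ be the polynomial of degree less than $D$ in each variable that interpolates the array after $t-1$ instructions.

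Choose distinct $e_{t,1},e_{t,2},e_{t,3}\in\mathcal{H}$ that include the second coordinates of all registers named in instruction $t$. For $t=T$ choose them arbitrarily. Define
\[
u_{t,b}=\big(P_t(\cdot,b),\,P_t(\cdot,e_{t,1}),\,P_t(\cdot,e_{t,2}),\,P_t(\cdot,e_{t,3})\big).
\]
Instruction $t$ changes $P_t(\cdot,e_{t,i})$ by a polynomial $\delta_i$. These three polynomials are determined by the last three components of $u_{t,a}$, for any $a$. After the transposition,
\[
P_{t+1}(a,Y)=P_t(Y,a)+\sum_{i=1}^3\lambda_{e_{t,i}}(a)\,\delta_i(Y).
\]
The right side is a function of $a$ and $u_{t,a}$. Its values at $Y=b,e_{t+1,1},e_{t+1,2},e_{t+1,3}$ form $u_{t+1,b}(a)$. This defines $\psi_{t,a,b}$ on the contents that can occur, and we extend it arbitrarily to $\mathcal{U}$.

Any function of $O(D\log q)=O(\ln n)$ bits can be tabulated in size $n^{O(1)}$ and depth $O(\ln n)$. To compute $P_1(\cdot,b)$, interpolate along one coordinate and then along the other. These are two rounds of such functions. The final array consists of the values on $\mathcal{H}$ of the first components of $u_{T,b}$, $b\in\mathcal{H}$. \hfill$\blacksquare$

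\section{Proof of Theorem~\ref{t1} i)}\label{aD}

In this appendix, $\phi_j$ denotes a rounded column. Its entries are independent, symmetric and uniformly subgaussian. With probability $1-o(1)$, every set of $K+1$ columns has all squared singular values in $[0.9m,1.1m]$. This follows from the Gaussian RIP bound~\cite[Ch.~9]{FR}, since rounding moves those singular values by at most $\sqrt{m(K+1)}/n$.

Let $\mathcal{L}_t$ be the set of positions of magnitude $n^{-(t-1)}$, and let $\mathbf{Q}_t=\mathbf{P}^\bot_{\mathcal{L}_1\cup\dots\cup\mathcal{L}_{t-1}}$. For $j$ outside the first $t-1$ levels, the singular value bounds give $0.9m\le\|\mathbf{Q}_t\phi_j\|^2\le1.1m$.

Given $\bx$, the vector $\mathbf{w}_{t,j}=\mathbf{Q}_t\sum_{i\in\mathcal{L}_t\setminus\{j\}}\phi_i$ is independent of $\phi_j$. A subgaussian tail bound and a union bound show that, with probability $1-o(1)$, for all such $t$ and $j$,
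\[
|\langle\phi_j,\mathbf{w}_{t,j}\rangle|=O\big(\sqrt{\ln n}\,\|\mathbf{w}_{t,j}\|\big)=O\big(\sqrt{Km\ln n}\big)\le m/20,
\]
provided that $C_0$ is large.

Suppose that MOLS has selected exactly the first $t-1$ levels. Its residual is
\[
\mathbf{r}^{t-1}=n^{-(t-1)}\mathbf{Q}_t\Big(\sum_{i\in\mathcal{L}_t}\phi_i+\mathbf{e}\Big),
\]
where $\mathbf{e}$ collects the later levels and the rounding errors. We have $\|\mathbf{e}\|=O(K\sqrt m/n)=o(\sqrt m)$. Hence $n^{t-1}|\langle\phi_j,\mathbf{r}^{t-1}\rangle|$ is at least $0.8m$ for $j\in\mathcal{L}_t$, and at most $0.1m$ for every other unselected $j$. Iteration $t$ therefore selects $\mathcal{L}_t$, and the result follows by induction. \hfill$\blacksquare$

\section{Low-Degree Evidence for Hypothesis~\ref{h1}}\label{aE}

Let $\bz$ and $\tilde\bz$ be independent spikes whose supports share $B$ elements, and put $\rho=\langle\bz,\tilde\bz\rangle=B/k$. Consider samples with covariances $\bI+\theta_i\bz\bz'$. By the Hermite expansion used in~\cite{DKWB}, the squared norm of the degree-$2j_0$ likelihood ratio is the expectation of the Taylor polynomial of degree $2j_0$ of $\prod_i(1-\theta_i^2\rho^2)^{-1/2}$.

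There are $2kh$ samples, each with $|\theta_i|\le h$, so the coefficient of $\rho^{2j}$ is at most $(kh^3)^j$. The $i$th factorial moment of $B$ is at most $(k^2/d)^i$, and hence $\mathbb{E}B^{2j}\le(k^2/d)(2j)^{2j}$. For $j_0\le\sqrt h/4$, since $k\ge h^4$, the squared norm is at most
\[
1+\frac{k^2}d\sum_{j=1}^{j_0}\Big(\frac{4h^3j^2}k\Big)^j\le1+\frac{k^2}d=1+o(1).
\]
Thus every polynomial of degree at most $2j_0$ with mean zero and variance one under the Gaussian law has mean $o(1)$ under the spiked law.

\end{document}
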